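# Implicit Trace Minimization by Damped Smoothing Newton and Quasi-Newton Methods for Linear Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which solution the smoothed Fischer–Burmeister system selects when a second-order cone program has many. We assume that the constraint matrix has full row rank and that a Karush–Kuhn–Tucker (KKT) point exists. First, we show that every Newton trajectory converges to a KKT point of least weighted trace, with weights given explicitly by the starting point. Second, we prove discrete versions. With a new derivative-free line search, the accumulation points of Broyden's method are KKT points whose weighted trace is minimal up to a prescribed factor, and exactly minimal if an anchoring term is added. Newton's method with step sizes $1/(k+2)$, started at the origin with a large smoothing parameter, minimizes the trace up to a dimension-free factor. Last, we give a necessary and sufficient condition for the inverse Jacobian to stay bounded along the trajectory. Under this condition, the unanchored method with exact Jacobians and a small line search tolerance converges with every Q-order less than two, even to nonisolated solutions.

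## 1. Introduction

A linear second-order cone program (SOCP) and its dual have the form

$$\min\{c^Tx: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\in K\},\tag{1}$$

where $K\subset R^n$ is a product of cones $K^{n_i}=\{(x^i_0;\bar x^i):x^i_0\ge\|\bar x^i\|\}$. Half-lines are allowed. Throughout the paper we assume:

**(H1)** The matrix $A$ has full row rank.

Let $S$ be the set of pairs $(x,z)$ for which some $(x,y,z)$ is a KKT point. Gui, Hu, and Zhu [1] write the KKT conditions as $F(u)=0$, where $u=(x,y,z,\mu)$ and

$$F(u)=\begin{pmatrix}Ax-b\\ A^Ty+z-c\\ \varphi(x,z,\mu)\\ \mu\end{pmatrix},\qquad \varphi(x,z,\mu)=x+z-\sqrt{x^2+z^2+2\mu^2e}.\tag{2}$$

Here $\varphi$ is the smoothed Fischer–Burmeister function of [2]. They apply Broyden's method with a mixture of line searches due to Griewank and to Li and Fukushima (see [3, 4]), and state convergence to the unique solution under (H1). However, (H1) does not imply uniqueness. So which solution does the system (2) select?

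One might expect a point in the middle of $S$. The equation $\varphi=0$ defines the central path, which in linear programming ends at the analytic center of the optimal face [5]. The answer is different. For a starting point $u_0=(x_0,y_0,z_0,\mu_0)$ with $\mu_0>0$, put $w_0=\varphi(x_0,z_0,\mu_0)$ and

$$p_0=x_0-w_0,\qquad q_0=z_0-w_0,\qquad \ell(x,z)=q_0^Tx+p_0^Tz.\tag{3}$$

The weights $p_0,q_0$ always lie in $\operatorname{int}K$. If $S\ne\emptyset$, the Newton trajectory from $u_0$ ends at a minimizer of $\ell$ on $S$, which is an exposed point for almost every $u_0$ (Theorem 6). For $x_0=z_0=0$, the function $\ell$ is a multiple of the trace, which is the $\ell_1$ norm in linear programming. Theorems 7 and 8 carry this property over to suitably damped Broyden and Newton iterations. Theorems 10 and 11 treat conditioning and speed. None of these results requires Slater's condition or strict complementarity.

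The closest earlier work is the following.

- Global homeomorphism theorems are known for interior-point maps [6] and for Chen–Harker–Kanzow–Smale smoothing on the orthant [7]. Theorem 4 adapts that approach.
- We use the standard orthogonality identity of infeasible interior-point theory, whose paths are studied in [8]. It is also classical that a small perturbation of the objective selects among the optimal solutions [9].
- Least Euclidean norm solutions have been obtained by adding a Tikhonov term to a path [10]. The system (2) has no such term. A least-trace property was conjectured for gradient flow on matrix factorizations [11], but it fails in general [12].
- The polynomial-time smoothing method of [13] follows the central path under Slater's condition.
- The semismooth Newton methods of [14, 15] converge superlinearly at degenerate solutions by means of correction steps. In [15] these steps move to an extreme point. Here the Newton direction finds the extreme point by itself.

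To our knowledge, neither the limit of the trajectory of (2) nor its selection by a quasi-Newton method has been described before.

## 2. Preliminaries and Algorithm

In this section, we collect the properties of $F$ and state the algorithm.

On each block, $x\circ z=(x^Tz;\,x_0\bar z+z_0\bar x)$ and $e=(1;0)$. We write $L_xh=x\circ h$, so that $L_x$ is the arrow matrix of $x$.

In proofs we use the standard Clifford representation. For each block choose real symmetric traceless matrices $J_l$ with $J_lJ_{l'}+J_{l'}J_l=2\delta_{ll'}I$. Identify the block $(x_0;\bar x)$ with $x_0I+\sum_l\bar x_lJ_l$, and a vector of $R^n$ with the resulting block diagonal matrix. Let $\tau$ be the sum of the normalized traces of the blocks. Then

$$x\circ z=\tfrac12(xz+zx),\qquad \langle x,z\rangle:=x^Tz=\tau(xz),\qquad \tau(x)=\textstyle\sum_i x^i_0 .$$

We call $\tau(x)$ the trace of $x$. Spectral values become eigenvalues, and $K$ consists of the positive semidefinite elements. The space $R^n$ is closed under spectral functions and under $(a,h)\mapsto aha$.

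For a block diagonal matrix $M$ of this shape, let $\|M\|=\tau(M^TM)^{1/2}$ and let $|M|$ be the operator norm. Then

$$|a|\le\sqrt2\|a\|\quad(a\in R^n),\qquad \|a\|\le\sqrt2\,\tau(a)\quad(a\in K).\tag{4}$$

If $a\in K$ and $a\circ h=0$, then $\tau(hah)=0$, so $ah=0$. For $p\succ0$ put $\|h\|_p=\|p^{-1/2}hp^{-1/2}\|$. This norm satisfies

$$\pm h\preceq\sqrt2\|h\|_p\,p,\qquad \langle h,h'\rangle\le\|h\|_p\|h'\|_{p^{-1}},\qquad p\preceq\lambda p'\ \Rightarrow\ \|h\|_{p'}\le\lambda\|h\|_p.\tag{5}$$

The proofs use only these matrix properties. They therefore remain valid if $K$ also has positive semidefinite blocks, with the ordinary trace on those blocks.

The map $F$ is analytic on $\mathcal H=\{u:\mu>0\}$. For $u\in\mathcal H$ we always write

$$\rho=\sqrt{x^2+z^2+2\mu^2e},\qquad w=x+z-\rho,\qquad p=x-w,\qquad q=z-w.$$

The capitals $X,Z,R,W,P,Q$ denote $x,z,\rho,w,p,q$ divided by $\mu$. Thus $R=P+Q+W$.

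**Proposition 1.** *For $u\in\mathcal H$ we have $P\succ0$, $Q\succ0$, and*

$$P\circ Q=e+\tfrac12W^2,\qquad P\circ R\succeq e,\qquad Q\circ R\succeq e.\tag{6}$$

*Proof.* The square root is operator monotone, so $P=R-Z\succ0$ and $Q=R-X\succ0$. Expanding $R=X+Z-W$ gives $2e=R^2-X^2-Z^2=2P\circ Q-W^2$. Hence $P\circ R=(P+W/2)^2+W^2/4+e$, and likewise for $Q$. □

**Lemma 2.** *Let $p\succ0$ and $e\preceq p\circ a\preceq\Lambda e$. Then $p^{-1}\preceq a\preceq\Lambda p^{-1}$. For $h\in R^n$ and $g=L_p^{-1}h$,*

$$\|g\|\le\|h\|_p,\qquad \|p^{-1/2}gp^{1/2}\|\le\sqrt2\|h\|_p,\qquad \langle g,a\circ h\rangle\ge\|h\|_p^2.\tag{7}$$

*Proof.* The map $L_p^{-1}h=2\int_0^\infty\exp(-sp)\,h\exp(-sp)\,ds$ preserves order and sends $e$ to $p^{-1}$. This gives the first claim.

Put $G=p^{-1/2}gp^{1/2}$. Then $p^{-1/2}hp^{-1/2}=(G+G^T)/2$ and $\|g\|^2=\tau(G^2)\le\|G\|^2$. Thus $\|h\|_p^2=(\|g\|^2+\|G\|^2)/2$, which gives the first two bounds. Finally,

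$$2\langle g,a\circ h\rangle=\tau\big(g(p\circ a)g\big)+\tau(gagp)\ge\|g\|^2+\tau(gp^{-1}gp)=\|g\|^2+\|G\|^2.\qquad\square$$

**Proposition 3.** *Let $u\in\mathcal H$, $\xi,\zeta\in R^n$, and $N=\max\{\|\xi\|_P,\|\zeta\|_Q\}$. Then*

$$N^2\le-\langle\xi,\zeta\rangle+N\|Q\circ\xi+P\circ\zeta\|.\tag{8}$$

*Moreover, $F'(u)$ is nonsingular, $\|F'(u)\|\le C$, and $\|F''(u)\|\le C/\mu$, with $C$ independent of $u$.*

*Proof.* By symmetry assume $N=\|\xi\|_P$. Taking the inner product of $Q\circ\xi+P\circ\zeta$ with $L_P^{-1}\xi$ and using (7) gives (8).

The derivatives of $\rho$ in a direction $(\xi,\zeta,\nu)$ satisfy

$$\rho\circ\rho'=x\circ\xi+z\circ\zeta+2\mu\nu e,\qquad \rho\circ\rho''=\xi^2+\zeta^2+2\nu^2e-(\rho')^2.$$

In particular,

$$R\circ\varphi'(u)(\xi,\zeta,0)=Q\circ\xi+P\circ\zeta.\tag{9}$$

A vector in the kernel of $F'(u)$ has $\nu=0$ and $\langle\xi,\zeta\rangle=0$. It vanishes by (8), (9), and (H1); compare [2].

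For $a\in\{x,z,\mu e\}$ we have $a^2\preceq\rho^2$, so $\|a\circ g\|\le\|ag\|\le\|\rho g\|\le\sqrt2\|\rho\circ g\|$. Taking adjoints gives $\|L_\rho^{-1}L_a\|\le\sqrt2$, which bounds $\rho'$. The bound on $\rho''$ follows from $\|L_\rho^{-1}\|\le1/\mu$. □

Define the normalized residual $v(u)=F(u)/\mu$, and put $v_0=v(u_0)$. Let $\lambda_0$ be the least of the spectral values of $p_0$ and $q_0$. Put

$$A^\dagger=A^T(AA^T)^{-1},\qquad \kappa=2\mu_0\max\{1,\|A^\dagger\|\}/\lambda_0 .$$

Li and Fukushima [4] use a summable sequence to limit increases in the norm of the residual. We use such a sequence to limit changes in its direction.

**Algorithm A.**

*Step 0 (initialization).* Choose $u_0\in\mathcal H$ and $\beta\in[0,1)$. Choose a nonsingular $B_0$ with last row $(0,\dots,0,1)$, for instance the identity. Choose $\eta_k>0$ with

$$\sum_k\eta_k\le\eta<1/\kappa,\qquad \sum_k\eta_k^{2/3}=\infty,\tag{10}$$

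for instance $\eta_k=\frac\eta3(k+1)^{-3/2}$. Set $k=0$.

*Step 1 (direction).* Solve $B_kd_k=-F(u_k)+\beta\mu_kv_0$.

*Step 2 (line search).* For $\sigma=2^{-i}\mu_0/\mu_k$, $i=0,1,\dots$, put $\alpha=\sigma/(1+\sigma)$. Let $\alpha_k$ be the first of these values that satisfies

$$\|F(u_k+\alpha d_k)-F(u_k)-\alpha B_kd_k\|\le\eta_k\big(1-(1-\beta)\alpha\big)\mu_k.\tag{11}$$

*Step 3 (update).* Put $s_k=\alpha_kd_k$, $u_{k+1}=u_k+s_k$, and

$$B_{k+1}=B_k+\theta_k\frac{\big(F(u_{k+1})-F(u_k)-B_ks_k\big)s_k^T}{\|s_k\|^2}.$$

Here $\theta_k=1$, unless this makes $B_{k+1}$ singular, in which case $\theta_k=1/2$. Increase $k$ and return to Step 1.

For $\beta=0$ the direction is that of [1]; we call $\beta\mu_kv_0$ the anchoring term. The *Newton version* of the algorithm uses $B_k=F'(u_k)$ for all $k$.

The factor $\theta_k$ is the usual safeguard (see [4]). It works because $\det B_{k+1}$ is affine in $\theta_k$ and nonzero at $0$. The last row of $B_k$ never changes. Hence $d_k\neq0$ and

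$$\mu_{k+1}=\big(1-(1-\beta)\alpha_k\big)\mu_k>0.$$

Since (11) holds for small $\alpha$, the algorithm is well defined.

## 3. Global Convergence

In this section, we invert $F$ globally and identify the limits of the trajectory and of the iterations. Define the open convex set

$$\Omega=\{(r_1,r_2,w,\mu):\ \mu>0,\ \ b+r_1-Aw\in A(\operatorname{int}K),\ \ c+r_2-w\in\operatorname{ran}A^T+\operatorname{int}K\}.$$

**Theorem 4.** *$F$ is a diffeomorphism of $\mathcal H$ onto $\Omega$.*

*Proof.* If $F(u)=(r_1,r_2,w,\mu)$, then

$$Ap=b+r_1-Aw,\qquad A^Ty+q=c+r_2-w.\tag{12}$$

So $F(\mathcal H)\subset\Omega$ by Proposition 1.

Suppose that $F(u_j)$ converges in $\Omega$. By (12) there are $\hat p_j,\hat q_j$, converging to points of $\operatorname{int}K$, with $p_j-\hat p_j\in\ker A$ and $q_j-\hat q_j\in\operatorname{ran}A^T$. Orthogonality gives

$$\langle p_j,\hat q_j\rangle+\langle\hat p_j,q_j\rangle=\langle p_j,q_j\rangle+\langle\hat p_j,\hat q_j\rangle .$$

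The right side is bounded by (6). Hence $p_j,q_j$, and then $u_j$, are bounded, and $\mu_j$ has a positive limit.

Thus $F:\mathcal H\to\Omega$ is a proper local diffeomorphism, hence a covering map. It is bijective because $\mathcal H$ is connected and $\Omega$ is simply connected. □

For $v=v_0+(a_1,a_2,a_3,0)$ define

$$p_v=p_0+\mu_0(A^\dagger a_1-a_3),\quad q_v=q_0+\mu_0(a_2-a_3),\quad \ell_v(x,z)=\langle q_v,x\rangle+\langle p_v,z\rangle .$$

Thus $\ell_{v_0}=\ell$. We call $v$ *admissible* if $p_v\succ0$ and $q_v\succ0$. By (4) and the definition of $\kappa$, every such $v$ with $\|v-v_0\|\le\eta<1/\kappa$ is admissible and satisfies

$$(1-\kappa\eta)\,\ell\le\ell_v\le(1+\kappa\eta)\,\ell\quad\text{on }K\times K.\tag{13}$$

**Lemma 5.** *Let $S\ne\emptyset$. Let $u_j\in\mathcal H$ with $\mu_j\le\mu_0$, and let $v(u_j)$ stay in a compact set of admissible vectors. Then $\{u_j\}$ is bounded. If also $\mu_j\to0$ and $v(u_j)\to\bar v$, then every accumulation point is a KKT point that minimizes $\ell_{\bar v}$ on $S$.*

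*Proof.* Fix any $(x^*,z^*)\in S$ and put

$$\psi(p,q)=\langle p,z^*\rangle+\langle x^*,q\rangle .$$

This linear function is nonnegative on $K\times K$. Drop the index $j$, and let $t=\mu/\mu_0$ and $v=v(u)$. By (12),

$$p-(1-t)x^*-tp_v\in\ker A,\qquad q-(1-t)z^*-tq_v\in\operatorname{ran}A^T.\tag{14}$$

These two vectors are orthogonal. Expanding their inner product and dividing by $t$ gives

$$\ell_v(p,q)+\frac{1-t}{t}\psi(p,q)=(1-t)\ell_v(x^*,z^*)+\frac{\langle p,q\rangle}{t}+t\langle p_v,q_v\rangle .$$

Since $W$ is a block of $v$, it is bounded, and (6) gives $\langle p,q\rangle=O(t^2)$. Therefore

$$\ell_v(p-x^*,q-z^*)+\frac{1-t}{t}\psi(p,q)=O(t).\tag{15}$$

The weights lie in a compact subset of $\operatorname{int}K$, so $p,q$, and hence $u$, are bounded.

If $t\to0$, then $w\to0$, $p\circ q\to0$, and $F(u)\to0$, so every accumulation point is a KKT point. By (15), its $\ell_{\bar v}$-value is at most $\ell_{\bar v}(x^*,z^*)$. □

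The proof shows the mechanism. The data are perturbed at order $t$, whereas the complementarity gap has order $t^2$. The perturbation therefore dominates the centering effect of the smoothing.

The *Newton trajectory* from $u_0$ is $u(t)=F^{-1}(tF(u_0))$. In the time $-\log t$ it solves $\dot u=-F'(u)^{-1}F(u)$.

**Theorem 6.** *Let $S\ne\emptyset$. For every $u_0\in\mathcal H$, the trajectory exists for $0<t\le1$. As $t\to0$, it converges to a KKT point that minimizes $\ell$ on $S$. For almost every $u_0$ the minimizer is unique, and hence is an exposed point of $S$.*

*Proof.* Take $(x^*,z^*)\in S$. The interior points $(1-t)x^*+tp_0$ and $(1-t)z^*+tq_0$ show that $tF(u_0)\in\Omega$. Since $v(u(t))=v_0$, Lemma 5 applies. The curve is semialgebraic and bounded, so it has a limit.

The function $(p,q)\mapsto\min_S(\langle q,x\rangle+\langle p,z\rangle)$ is finite and concave on $\operatorname{int}K\times\operatorname{int}K$. Each minimizer gives a supergradient. So the minimizer is unique outside a null set of weights.

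For fixed $\mu>0$, the map $(x,z)\mapsto(p,q)$ is analytic. A vector in the kernel of its derivative satisfies $\Delta x=\Delta z=\Delta w$ and, by (6), $w\circ\Delta w=0$. At $x=z=0$ we have $w=-\sqrt2\mu e$, so the derivative is nonsingular there. By analyticity it is nonsingular almost everywhere. Preimages of null sets are therefore null, and Fubini's theorem finishes the proof. □

Since $S$ is the product of the primal and dual solution sets, the limit minimizes $\langle q_0,x\rangle$ and $\langle p_0,z\rangle$ separately.

**Theorem 7.** *Let $\{u_k\}$ be generated by Algorithm A or by its Newton version. The sequence is bounded if and only if $S\ne\emptyset$. In that case $F(u_k)\to0$, the vectors $v(u_k)$ converge to an admissible $v_\infty$, and every accumulation point is a KKT point that minimizes $\ell_{v_\infty}$ on $S$. Moreover:*

*(i) If $\beta>0$, then $\ell_{v_\infty}=\ell$. For almost every $u_0$, the whole sequence converges to the limit of the Newton trajectory.*

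*(ii) If $\beta=0$, then every accumulation point satisfies*

$$\ell(x,z)\le\frac{1+\kappa\eta}{1-\kappa\eta}\,\min_S\ell .$$

*Suppose in addition that $\ell$ has a sharp minimizer $(x^*,z^*)$, that is, $\ell(x-x^*,z-z^*)\ge\gamma\|(x-x^*,z-z^*)\|$ on $S$ for some $\gamma>0$. Then the whole sequence converges to this minimizer whenever $\eta$ is below a threshold that does not depend on $B_0$.*

*Proof.* Write $v_k=v(u_k)$. Step 1 and (11) give

$$v_{k+1}-v_0=\frac{1-\alpha_k}{1-\alpha_k+\beta\alpha_k}(v_k-v_0)+r_k,\qquad\|r_k\|\le\eta_k.\tag{16}$$

So $\|v_k-v_0\|\le\eta$ for all $k$. If $S\neq\emptyset$, the sequence is bounded by Lemma 5.

We next show that boundedness implies $\mu_k\to0$. Suppose instead that $\mu_k\downarrow\mu_\infty>0$. Then $\sum\alpha_k<\infty$. The vectors $B_kd_k$ are bounded, so (11) gives

$$\sum_k\|F(u_{k+1})-F(u_k)\|<\infty .$$

The iterates lie in a compact subset of $\mathcal H$. By Theorem 4, the convex hull of its image is a compact subset of $\Omega$, on which $F^{-1}$ is Lipschitz continuous. Hence $\sum\|s_k\|<\infty$, and $u_k\to\bar u\in\mathcal H$.

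Put

$$G_k=\int_0^1F'(u_k+\lambda s_k)\,d\lambda,\qquad \varepsilon_k=\frac{\|(G_k-B_k)d_k\|}{\|d_k\|}.$$

We claim that $\sum\varepsilon_k^2<\infty$. In the Newton version, $\varepsilon_k=O(\|s_k\|)$. For Broyden's update we use the classical argument of [4, 16]. In the Frobenius norm,

$$\|B_{k+1}-G_k\|_F^2=\|B_k-G_k\|_F^2-\theta_k(2-\theta_k)\varepsilon_k^2 .$$

By Proposition 3, the numbers $\delta_k=\|G_{k+1}-G_k\|_F$ are summable. So $b_k=\|B_k-G_k\|_F$ satisfies $b_{k+1}\le b_k+\delta_k$ and is bounded. Summing $b_{k+1}^2\le b_k^2-\frac34\varepsilon_k^2+2b_k\delta_k+\delta_k^2$ proves the claim.

Now $G_k\to F'(\bar u)$, which is nonsingular, and $\|G_kd_k\|\le\|B_kd_k\|+\varepsilon_k\|d_k\|$. Thus $\{d_k\}$ is bounded.

The first trial step is at least $1/2$, while $\alpha_k\to0$. So for large $k$, some $\alpha\le2\alpha_k$ was rejected in Step 2. For this $\alpha$ the left side of (11) is $O(\alpha_k\varepsilon_k+\alpha_k^2)$, and the right side is at least $\eta_k\mu_\infty/2$. Hence $\eta_k\le C\alpha_k(\varepsilon_k+\alpha_k)$. Hölder's inequality gives

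$$\sum_k\eta_k^{2/3}\le C'\Big(\sum_k\alpha_k\Big)^{2/3}\Big(\sum_k(\varepsilon_k+\alpha_k)^2\Big)^{1/3}<\infty,$$

which contradicts (10).

Thus boundedness implies $\mu_k\to0$. It follows that $F(u_k)=\mu_kv_k\to0$ and that $S\ne\emptyset$.

If $\beta>0$, then $\mu_k\to0$ forces $\sum\alpha_k=\infty$. The fraction in (16) is at most $1-\beta\alpha_k$, so $v_k\to v_0$. Lemma 5 and Theorem 6 give (i).

If $\beta=0$, then $v_k$ converges by (16). Lemma 5 and (13) give the bound in (ii). Finally, the linear function $\ell_{v_\infty}-\ell$ has norm $O(\eta)$, uniformly in $B_0$. When this norm is less than $\gamma$, the sharp minimizer of $\ell$ is the only minimizer of $\ell_{v_\infty}$ on $S$. □

The selection is not an artifact of the line search. It also occurs with step sizes that are fixed in advance.

**Theorem 8.** *Let $S\ne\emptyset$, $\tau^*=\min_S\tau(x+z)$, and $u_0=(0,0,0,\mu_0)\in\mathcal H$ with $\mu_0\ge150\,\tau^*$. Then the sequence*

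$$u_{k+1}=u_k-\frac1{k+2}F'(u_k)^{-1}F(u_k)$$

*is bounded, and each accumulation point is a KKT point with*

$$\tau(x+z)\le\Big(1+\frac{75\,\tau^*}{\mu_0}\Big)\tau^* .$$

*Proof.* Define $\psi$ by a pair $(x^*,z^*)$ attaining $\tau^*$, and put $\epsilon=\tau^*/\mu_0$. We have $\mu_k=\mu_0/(k+1)$ and $W_0=-\sqrt2e$. Let

$$\xi=X_{k+1}-X_k,\qquad\zeta=Z_{k+1}-Z_k,\qquad N_k=\max\{\|\xi\|_{P_k},\|\zeta\|_{Q_k}\}.$$

The first two blocks of $v(u_k)$ do not change with $k$. Hence $\xi-x^*/\mu_0\in\ker A$ and $\zeta-z^*/\mu_0\in\operatorname{ran}A^T$, which gives $\mu_0\langle\xi,\zeta\rangle=\psi(\xi,\zeta)$.

Since $\varphi$ is positively homogeneous, $\varphi'(u_k)u_k=w_k$. The Newton equation then gives $\varphi'(u_k)u_{k+1}=\mu_{k+1}W_k$. Thus $Q_k\circ\xi+P_k\circ\zeta=0$ by (9). From (8) and (5),

$$\mu_0N_k^2\le-\psi(\xi,\zeta)\le\sqrt2N_k\,\psi(P_k,Q_k).\tag{17}$$

We claim that

$$|W_k|\le2\ \text{ and }\ N_k\le1/50\quad\Longrightarrow\quad\|W_{k+1}-W_k\|\le15N_k^2.\tag{18}$$

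We may assume $N=N_k>0$. For $0\le s\le1$, let $P,Q,R,W$ belong to the point with components $X_k+s\xi$, $Z_k+s\zeta$, and $\mu=1$. Put $D=W-W_k$. Then $P+D=P_k+s\xi$ and $Q+D=Q_k+s\zeta$. Subtracting the first identities in (6) for the two points gives

$$R\circ D=s^2\,\xi\circ\zeta-\tfrac12D^2.\tag{19}$$

Let $f(s)=\max\{\|D\|,\|D\|_P,\|D\|_Q\}$, and suppose $f(s)\le N$. By (5), $P_k\preceq1.06P$ and $Q_k\preceq1.06Q$. By (4) and (6), $P\circ Q\preceq3.1e$, so $Q\preceq3.1P^{-1}$. For $g=L_P^{-1}D$, Lemma 2 yields

$$|\langle g,\xi\circ\zeta\rangle|=|\tau(g\xi\zeta)|\le\|P^{-1/2}gP^{1/2}\|\;|P^{-1/2}\xi P^{-1/2}|\;\|\zeta\|_{P^{-1}}\le7N^2\|D\|_P .$$

Take the inner product of (19) with $g$ and use (7) with $a=R$. This gives $\|D\|_P\le7N^2+N^2/\sqrt2\le8N^2$. The same bound holds for $\|D\|_Q$, and $\|D\|^2\le3.1\|D\|_P\|D\|_Q$. So $f(s)\le15N^2<N$. Since $f$ is continuous and $f(0)=0$, this bound holds on $[0,1]$, which proves (18).

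Now assume inductively that $|W_i|\le2$ for $i\le k$. Summing the first inequality in (17) gives, for $i\le k$,

$$0\le\psi(P_i,Q_i)=\psi(X_i,Z_i)-\langle W_i,x^*+z^*\rangle\le2\tau^*-\mu_0\sum_{j<i}N_j^2 .$$

Hence $\sum_{j<k}N_j^2\le2\epsilon$, and (17) gives $N_i\le3\epsilon\le1/50$ for $i\le k$. By (18), $\|W_{k+1}-W_0\|\le15(2\epsilon+9\epsilon^2)<1/4$. So $|W_{k+1}|\le2$, which completes the induction.

Consequently $\sum\|W_{k+1}-W_k\|\le30\epsilon$. Thus $v(u_k)$ converges, and the corresponding weights $p_v,q_v$ lie between $(1-30\epsilon)\sqrt2\mu_0e$ and $(1+30\epsilon)\sqrt2\mu_0e$. Lemma 5 applies, and $(1+30\epsilon)/(1-30\epsilon)\le1+75\epsilon$. □

## 4. Local Superlinear Convergence

In this section, we assume $S\ne\emptyset$. The analysis in [1] relies on a uniform bound for $F'(u)^{-1}$. We determine exactly when such a bound holds along the trajectory, and then derive a rate.

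Let $T(a)$ be the closure of $K-R_+a$, which is the tangent cone of $K$ at $a$. For $(x^*,z^*)\in S$ define the closed convex cone

$$\mathcal C(x^*,z^*)=\{(\xi,\zeta)\in\ker A\times\operatorname{ran}A^T:\ \xi\in T(x^*),\ \zeta\in T(z^*),\ \xi\circ z^*=x^*\circ\zeta=0\}.$$

We call an admissible $v$ *regular* if, for some $(x^*,z^*)\in S$,

$$\ell_v(\xi,\zeta)>0\quad\text{for all nonzero }(\xi,\zeta)\in\mathcal C(x^*,z^*).\tag{20}$$

Since $S-(x^*,z^*)\subset\mathcal C(x^*,z^*)$, this pair is then the unique minimizer of $\ell_v$ on $S$. We write $u^*=(x^*,y^*,z^*,0)$ for the corresponding zero of $F$.

Regularity is an open condition on $v$. It holds under primal and dual nondegeneracy, because then $\mathcal C=\{0\}$. It can also hold at nonisolated solutions (Example 13).

**Lemma 9.** *Let $\bar v$ be regular. If $u_j\in\mathcal H$, $\mu_j\to0$, and $v(u_j)\to\bar v$, then $\|u_j-u^*\|=O(\mu_j)$ and $\|F'(u_j)^{-1}\|=O(1)$.*

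*Proof.* The sequence is bounded by Lemma 5. Put $\delta_j=\|(p_j-x^*,q_j-z^*)\|$. By (15),

$$\psi(p_j,q_j)=O(\mu_j\delta_j+\mu_j^2).\tag{21}$$

Suppose that $\delta_j/\mu_j\to\infty$ along a subsequence. We may assume that $(p_j-x^*,q_j-z^*)/\delta_j$ tends to a unit vector $(\xi,\zeta)\in T(x^*)\times T(z^*)$. By (14), it lies in $\ker A\times\operatorname{ran}A^T$. By (15), $\ell_{\bar v}(\xi,\zeta)\le0$. Also

$$\|(p_j-x^*)z^*\|^2=\|p_jz^*\|^2\le|p_j|\,|z^*|\,\langle p_j,z^*\rangle=o(\delta_j^2).$$

So $\xi z^*=0$, and likewise $x^*\zeta=0$. This contradicts (20). Hence $\delta_j=O(\mu_j)$, which gives the first claim. It also gives $\psi(P_j,Q_j)=O(\mu_j)$ by (21).

Suppose next that $F'(u_j)d_j\to0$ along a subsequence, for unit vectors $d_j=(\Delta x_j,\Delta y_j,\Delta z_j,\Delta\mu_j)$. Then $\Delta\mu_j\to0$. By (H1), we may assume that $(\Delta x_j,\Delta z_j)$ tends to a nonzero $(\xi,\zeta)\in\ker A\times\operatorname{ran}A^T$.

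Since $F'$ is bounded, $h_j=\varphi'(u_j)(\Delta x_j,\Delta z_j,0)\to0$. Put $\xi_j=\Delta x_j-h_j$ and $\zeta_j=\Delta z_j-h_j$. By (9),

$$Q_j\circ\xi_j+P_j\circ\zeta_j=W_j\circ h_j\to0 .$$

Also $\langle\xi_j,\zeta_j\rangle\to0$. So (8) gives $N_j=\max\{\|\xi_j\|_{P_j},\|\zeta_j\|_{Q_j}\}\to0$.

We have $\sqrt2N_jP_j\pm\xi_j\in K$, and $P_j-x^*/\mu_j$ is bounded. Hence $\pm\xi\in T(x^*)$. Furthermore,

$$\|\xi_jz^*\|^2\le2N_j^2\,|P_j|\,\|P_j^{1/2}z^*\|^2\le2N_j^2\,|P_j|\,|z^*|\,\langle P_j,z^*\rangle=O(N_j^2),$$

so $\xi z^*=0$. The same arguments apply to $\zeta$. Thus both $(\xi,\zeta)$ and $-(\xi,\zeta)$ belong to $\mathcal C(x^*,z^*)$, which contradicts (20). □

**Theorem 10.** *Along the Newton trajectory, $\sup_{0<t\le1}\|F'(u(t))^{-1}\|<\infty$ if and only if $v_0$ is regular.*

*Proof.* Sufficiency follows from Lemma 9. Conversely, let $C$ bound the inverse, and let $u^*$ be the limit of the trajectory. Since $u'(t)=F'(u(t))^{-1}F(u_0)$, we have $u(t)-u^*=O(t)$. Then (15) gives $\psi(P,Q)=O(t)$.

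Take $(\xi,\zeta)\in\mathcal C(x^*,z^*)$, and solve $F'(u(t))(\Delta x,\Delta y,\Delta z,\Delta\mu)=(0,\xi,0,0)$. By (8) and (9),

$$\|\Delta z\|_Q^2\le-\langle\Delta x,\Delta z\rangle\le C^2\|\xi\|^2 .$$

Since $A\xi=0$, we have $\|\xi\|^2=\langle\xi,\Delta z\rangle$. Therefore

$$\|\xi\|\le C\|\xi\|_{Q^{-1}}.\tag{22}$$

Let $\pi\in K$ be the spectral projector onto the kernel of $z^*$, and let $\epsilon>0$. Since $\xi\in T(x^*)$, there is $M\ge0$ with $\xi+\epsilon e+Mx^*\in K$. Multiplying by $\pi$ on both sides gives $\xi+a\in K$, where $a=\epsilon\pi+Mx^*\in K$. Applying (4) to $Q^{1/2}(\xi+a)Q^{1/2}$ and $Q^{1/2}aQ^{1/2}$, we obtain

$$\|\xi\|_{Q^{-1}}\le\sqrt2\,\langle\xi+2\epsilon\pi+2Mx^*,Q\rangle .$$

Here $\langle\xi,Q\rangle=\langle\xi,q_0\rangle/\mu_0$ by (14). Also $\langle\pi,Q\rangle=\langle\pi,q-z^*\rangle/\mu=O(1)$ and $\langle x^*,Q\rangle=O(t)$. Letting $t\to0$ and then $\epsilon\to0$ in (22) gives

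$$\mu_0\|\xi\|\le\sqrt2C\langle q_0,\xi\rangle .$$

The same argument with the right side $(A\zeta,0,0,0)$, for which $\|\zeta\|^2=\langle\zeta,\Delta x\rangle$, gives $\mu_0\|\zeta\|\le\sqrt2C\langle p_0,\zeta\rangle$. Adding the two bounds proves (20). □

**Theorem 11.** *Run the Newton version of Algorithm A with $\beta=0$ and $\eta_k=\frac\eta3(k+1)^{-3/2}$. Suppose that $v_\infty$ is regular; this holds if $v_0$ is regular and $\eta$ is small enough. Then $u_k\to u^*$, and*

$$\|u_{k+1}-u^*\|=O(\|u_k-u^*\|^\nu)\quad\text{for every }\nu<2.$$

*Proof.* By Lemma 9, $\mu_k\le\|u_k-u^*\|\le C\mu_k$, the inverses $F'(u_k)^{-1}$ are bounded, and $d_k=O(\mu_k)$.

We first show that

$$F(u)-F'(u)(u-u^*)=O(\mu^2)\quad\text{for }u\in\mathcal H\text{ with }\|u-u^*\|\le C\mu.\tag{23}$$

This is a form of strong semismoothness (compare [17]), and it has a short direct proof here. Only the $\varphi$-block is nonzero. By homogeneity it equals $\varphi'(u)u^*=L_\rho^{-1}r$, where

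$$r=q\circ x^*+p\circ z^*=p\circ q-(p-x^*)\circ(q-z^*).$$

Since $F$ is Lipschitz continuous, $w=O(\mu)$, and so $r=O(\mu^2)$ by (6). Put $\rho^*=x^*+z^*$. Every element of $\ker L_{\rho^*}$ annihilates $x^*$ and $z^*$, and is thus orthogonal to $r$. So $r=\rho^*\circ h$ with $h=O(\mu^2)$. As $\rho-\rho^*=O(\mu)$, we get

$$L_\rho^{-1}r=h-L_\rho^{-1}\big((\rho-\rho^*)\circ h\big)=O(\mu^2),$$

which proves (23).

Let $\Delta=u_k-u^*$. By (23), $d_k=-\Delta+O(\mu_k^2)$, and the derivative of $s\mapsto F(u^*+s\Delta)/s$ is $O(\mu_k^2)$ on $(0,1]$. Hence, uniformly for $0<\alpha<1$,

$$F(u_k+\alpha d_k)-(1-\alpha)F(u_k)=O(\alpha\mu_k^2).$$

By the bound on $F''$, the same quantity is also $O(\alpha^2\mu_k/(1-\alpha))$. With $\sigma=\alpha/(1-\alpha)$, the test (11) therefore holds whenever $C'\min\{\sigma\mu_k,\sigma^2\}\le\eta_k$. So the accepted value satisfies

$$\sigma_k\ge c_1\max\{\sqrt{\eta_k},\ \eta_k/\mu_k\}$$

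for some $c_1>0$. Recall that $\mu_{k+1}=\mu_k/(1+\sigma_k)$. The first lower bound gives $\mu_k=O(\exp(-c_2k^{1/4}))$ with $c_2>0$. The second gives

$$\mu_{k+1}=O(k^{3/2}\mu_k^2)=O(\mu_k^2|\log\mu_k|^6).$$

Since $\|u_k-u^*\|$ is comparable to $\mu_k$, the theorem follows. □

We prove no rate for the Broyden version. Our results also do not cover the line search of [1], which controls only the size of the residual.

## 5. Examples

In this section, we illustrate the theorems on three problems that can be solved by hand.

**Example 12.** Let $K=R^2_+$ and $c=0$, with the constraint $x^1+2x^2=1$. Every feasible point is optimal. The analytic center is $(1/2,1/4)$, and the solution of least Euclidean norm is $(1/5,2/5)$. From $u_0=(0,0,0,\mu_0)$, the trajectory and Algorithm A with $\beta>0$ converge to the sparse solution $(0,1/2)$. This minimizer is sharp, so the same holds for $\beta=0$ and small $\eta$.

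**Example 13.** Let $K=K^3\times K^3$ and $\|b\|=1$. Minimize $x^1_0+x^2_0$ subject to $\bar x^1+\bar x^2=b$. Then (H1) holds, and $S$ is the segment

$$x^1=s(1;b),\qquad x^2=(1-s)(1;b),\qquad z^1=z^2=(1;-b),\qquad 0\le s\le1 .$$

By symmetry, the central path ends at $s=1/2$. Let $\gamma_i$ be the inner product of the $i$th block of $q_0$ with $(1;b)$. If $\gamma_1<\gamma_2$, the Newton trajectory ends at $s=1$, where strict complementarity fails. There $\mathcal C$ is the ray generated by $\xi=(-(1;b),(1;b))$, $\zeta=0$, and $\ell(\xi,\zeta)=\gamma_2-\gamma_1>0$. So $v_0$ is regular. The inverse Jacobians stay bounded along the trajectory, and Theorem 11 applies for small $\eta$, although the solution is not isolated.

**Example 14.** Let $K=K^3$ and $c=0$, with the constraint $\tau(x)=1$. The primal solution set is a disc, and the dual solution is $z=0$. If $\bar q_0\ne0$, the trajectory ends at the boundary point $x=(1;-\bar q_0/\|\bar q_0\|)$. At every solution, $\mathcal C$ contains a line. By Theorem 10, the inverse Jacobian is unbounded along every trajectory, even though both problems satisfy Slater's condition. Theorems 6–8 still apply.
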